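# Oracle-Efficient Probability Assignment over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of $n$ binary outcomes under logarithmic loss, against a convex class of experts that is accessed through a convex optimization oracle. Normalized maximum likelihood attains the minimax regret, but it sums over all $2^n$ sequences. We ask what regret is possible with polynomially many oracle calls. If $r$ bounds the minimax regret plus $\log n+2$, our forecaster has regret $r^{O(\log(2+\log n/\log r))}$, with no assumption on the dimension of the class or on its distance from $0$ and $1$. We also prove that the growing exponent is necessary, even when the outcomes are drawn from a member of the class. In particular, for classes with minimax regret at most $n^\varepsilon$, the optimal oracle-efficient regret is $n^{\Theta(\varepsilon\log(1/\varepsilon))}$ as $\varepsilon\to0$. No oracle-efficient forecaster has regret polynomial in the minimax regret and $\log n$.

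## 1 Introduction

Sequential probability assignment underlies data compression, betting and online density estimation. A learner announces a probability for each of $n$ binary outcomes, pays the logarithmic loss, and is compared with the best expert in a class. When the covariates are known in advance, each expert is a vector in $[0,1]^n$, and normalized maximum likelihood (NML) is exactly minimax [1]. NML uses one maximum likelihood fit for every possible outcome sequence. For a convex class, each fit is a convex program. How much regret must a learner give up if it can solve only polynomially many such programs?

The analogous question for classification was raised by Kakade and Kalai [2]. Cesa-Bianchi and Shamir [3] answered it with a random playout forecaster, which also covers convex Lipschitz losses. For logarithmic loss, Bhatt, Haghtalab and Shetty [4] investigated how well a maximum likelihood oracle can do. Their regret is a fixed power of the horizon, even when the minimax regret is logarithmic. Efficient forecasters with fast rates are known for low-dimensional classes [5, 6] and for particular structured classes [7, 8]. To our knowledge, general convex classes had neither an oracle-efficient guarantee that is subpolynomial whenever the minimax regret is, nor a lower bound ruling out a constant-factor guarantee. Appendix A discusses related work further.

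The Gaussian version of the problem [9] suggests that there is no obstruction. There the NML density is proportional to $\exp(-\mathrm{dist}(y,\mathcal F)^2/2)$, which is log-concave for a convex class $\mathcal F$.

Binary outcomes behave differently, because their variance depends on their mean. A baseline of $A$ expected ones hides any signal much smaller than $\sqrt A$. A class can therefore contain about $\log(\log n/\log r)$ nested scales, each invisible until the one above it has been learned. A learner who knows the class pays for these scales additively. We show that an oracle-efficient learner can be forced to pay multiplicatively, and that nothing worse can happen.

Our main contributions are:

- We give a parameter-free forecaster that makes $\mathrm{poly}(n)$ oracle calls and has regret $r^{O(\log(2+\log_r n))}$ on every convex class.
- We prove a lower bound that matches this exponent up to a constant factor. It holds against superpolynomially many calls to an exact oracle for arbitrary convex objectives.
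- We prove two structural facts about convex classes of small minimax regret: their coordinatewise envelope has controlled mass, and they contain no long triangular sequences.

**Notations.** Let $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. For a number $p$, write $p(1)=p$ and $p(0)=1-p$. For $f\in[0,1]^n$, let $P_f(y)=\prod_t f_t(y_t)$, and for $I\subseteq[n]$ let $f[I]=\sum_{t\in I}f_t$. The Bernoulli relative entropy is $\mathrm{kl}$. The support function of a compact set $K$ is $\sigma_K(v)=\max_{f\in K}v^\top f$.

## 2 Problem Formulation

### 2.1 Probability Assignment with a Convex Class

Let $n\ge2$, and let $\mathcal F\subseteq[0,1]^n$ be nonempty, compact and convex. At round $t$ the forecaster announces $p_t\in[0,1]$ and then observes $y_t\in\{0,1\}$. Its regret to $f$ on a set of rounds $I$ is
$$\mathrm{Reg}_I(f)=\sum_{t\in I}\log\frac{f_t(y_t)}{p_t(y_t)},$$
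and its regret is $\mathrm{Reg}=\max_{f\in\mathcal F}\mathrm{Reg}_{[n]}(f)$. By Shtarkov's theorem [1], the minimax regret is
$$\mathcal R(\mathcal F)=\log\sum_{y\in\{0,1\}^n}\max_{f\in\mathcal F}P_f(y).$$

### 2.2 The Oracle Model

The forecaster knows $n$ and may randomize. It accesses the class only through the following oracle.

**Definition 2.1 (Convex Optimization Oracle).** Given a lower semicontinuous convex function $\psi:[0,1]^n\to\mathbb R\cup\{\infty\}$, an oracle for $\mathcal F$ returns a minimizer of $\psi$ over $\mathcal F$. A forecaster is *oracle-efficient* if it uses $\mathrm{poly}(n)$ oracle calls and elementary operations on real numbers.

This oracle includes maximum likelihood, linear optimization and projection, and hence membership and separation. Our lower bound allows all of its power. Our forecaster submits only explicit convex programs of polynomial size.

## 3 Playout and Elimination Algorithms

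We describe the forecaster for a given integer $r\ge3$, and remove this parameter in Section 3.3. Set
$$\ell=\lceil10\log(1+\log_r n)\rceil,\quad J=(r^2+1)^\ell,\quad\theta=(15000J^2r^4)^{-3},\quad\tau=3000r^4/\theta.\tag{1}$$

### 3.1 A Likelihood Clipped at the Envelope

Let $\mathcal G\subseteq\mathcal F$ be nonempty, compact and convex. Its *envelope* is $u_t(c)=\max_{g\in\mathcal G}g_t(c)$, for $c\in\{0,1\}$. We normalize it to a Bernoulli distribution $\alpha_t$:
$$\alpha_t(c)=\frac{u_t(c)+1/n}{u_t(0)+u_t(1)+2/n},\qquad\frac{\max\{u_t(c),1/n\}}3\le\alpha_t(c)\le u_t(c)+\frac1n.\tag{2}$$
Let $\mathrm{clip}_t$ be the projection onto the interval $\{p:p(c)\ge\theta\alpha_t(c)\text{ for }c=0,1\}$.

Writing $z=p(y_t)$, $a_t=\theta\alpha_t(y_t)$ and $a'_t=\theta\alpha_t(1-y_t)$, define
$$G_t(p)=\begin{cases}\log a_t+(z-a_t)/a_t,&z<a_t,\\ \log z,&a_t\le z\le1-a'_t,\\ \log(1-a'_t),&z>1-a'_t.\end{cases}$$
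This function is concave and nonpositive on $\mathbb R$, and $e^{G_t(p)}\le\mathrm{clip}_t(p)(y_t)$.

Let $Y_t\sim\mathrm{Bernoulli}(\alpha_t)$ be independent, and put
$$\xi_t=\frac{Y_t-\alpha_t}{\theta\,\alpha_t(0)\alpha_t(1)},\qquad\|v\|_\alpha^2=\sum_{t=1}^n\frac{v_t^2}{\alpha_t(0)\alpha_t(1)}.$$
The variable $\xi_t$ has mean zero, and every slope of $G_t$ lies between its two values. By (2), the cube $[0,1]^n$ has diameter at most $3n$ in this norm.

### 3.2 Random Playout around a Subspace

The procedure $\texttt{Playout}(\mathcal G)$ works in *runs*. It keeps an affine subspace $E$, initially a single point $g^0\in\mathcal G$. With $d=\dim E$, let $Q_E$ be the cube $[-4n,4n]^d$ in $\|\cdot\|_\alpha$-orthonormal coordinates on $E$ centered at $g^0$.

For a run that starts at round $s$, define
$$\Phi_t(v)=\mathbb E\max_{g\in\mathcal G}\Big[\sum_{i=s}^tG_i(g_i)+\sum_{i>t}\xi_ig_i-\frac{\|g-v\|_\alpha^2}\theta\Big],\qquad v\in Q_E.$$
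The bracket is jointly concave in $(g,v)$, so $\Phi_t$ is concave.

Let $\Phi_t(v;\gamma)$ be the same expression with $G_t(g_t)$ replaced by $\gamma g_t$. It does not depend on $y_t$. Let $\pi_t(v)\in[0,1]$ be the slope of the chord of $\gamma\mapsto\Phi_t(v;\gamma)$ between the two values of $\xi_t$. The ideal prediction is
$$\bar p_t=\frac{\int_{Q_E}\mathrm{clip}_t(\pi_t(v))\,e^{\Phi_{t-1}(v)}\,dv}{\int_{Q_E}e^{\Phi_{t-1}(v)}\,dv}.\tag{3}$$
When $d=0$, integration means evaluation at $g^0$. The actual prediction $p_t$ is a clipped estimate of $\bar p_t$.

After observing $y_t$, the procedure obtains a maximizer $g$ of $\sum_{i=s}^tG_i(g_i)$ over $\mathcal G$. If its $\|\cdot\|_\alpha$-distance from $E$ exceeds $\rho=52r^{3/2}$, it replaces $E$ by the affine span of $E$ and $g$, and starts a new run.

### 3.3 Elimination and Restarts

The procedure $\texttt{Eliminate}(s)$ starts at round $s$ with $\mathcal G_1=\mathcal F$ and works in *phases*. Phase $j$ runs a fresh copy of $\texttt{Playout}(\mathcal G_j)$. It ends as soon as its rounds $I_j$ satisfy $\max_{g\in\mathcal G_j}\mathrm{Reg}_{I_j}(g)>2\tau$. The next phase uses
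$$\mathcal G_{j+1}=\{g\in\mathcal G_j:\mathrm{Reg}_{I_j}(g)\ge-3J\tau\},$$
which is again nonempty, compact and convex.

A discarded expert may recover later, so we run $\texttt{Eliminate}(s)$ for every $s\in[n]$. The *master forecaster* is the Bayesian mixture under the following prior. Draw $r$ uniformly from $\{3,\dots,2n+2\}$ and begin by following $\texttt{Eliminate}(1)$. At each round $t\ge2$, switch to $\texttt{Eliminate}(t)$ with probability $1/n$. The fixed-share recursion [10] computes this mixture.

### 3.4 Implementation

We use one result on sampling.

**Fact 3.1 (Applegate and Kannan [11]).** Let $\Phi$ be concave and $K$-Lipschitz on $[-D,D]^d$. A Metropolis walk on a grid, run for $\mathrm{poly}(d,KD,1/\eta)$ steps, yields a sample within total variation $\eta$ of the density proportional to $e^\Phi$.

Since $\ell\le1+10\log_r n$, we have $J\le r^3n^{30}$. All parameters in (1), and their inverses, are therefore bounded by polynomials in $n$. So are the Lipschitz constant of $\Phi_t$ on $Q_E$ and the range of the random maximum that defines it.

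One oracle call evaluates that maximum. Averaging thus estimates $\Phi_t(v)$ and $\pi_t(v)$ to any inverse polynomial accuracy and failure probability. An error $\eta'$ in $\Phi$ changes a Metropolis acceptance probability by at most $2\eta'$, so the walk with estimated values can be coupled to the exact walk.

Hence the master forecaster is oracle-efficient, and we can ensure that the event
$$\mathcal E=\{|p_t-\bar p_t|\le\theta/(3n^2)\text{ in every round of every copy of }\texttt{Playout}\}$$
has probability at least $1-1/n$.

## 4 Regret Analysis

### 4.1 Assumption

**Assumption 1 (Complexity Bound).** The integer $r$ satisfies $\mathcal R(\mathcal F)+\log n+2\le r\le2n+2$.

Such an integer exists because $\mathcal R(\mathcal F)\le n\log2$. The master forecaster does not need to know it.

### 4.2 Upper Bound

We first control the regret for the clipped likelihood.

**Proposition 4.1 (Clipped Regret).** Under Assumption 1 and on $\mathcal E$, every initial interval $I$ of the rounds played by $\texttt{Playout}(\mathcal G)$ satisfies
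$$\max_{g\in\mathcal G}\sum_{t\in I}\big(G_t(g_t)-\log p_t(y_t)\big)\le\tau.$$

A phase can therefore end only because clipping placed too much probability on outcomes that did not occur. We show that the experts with large mass on these outcomes are discarded, and that this happens fewer than $J$ times.

**Theorem 4.2 (Regret Upper Bound).** There is a universal constant $C$ such that, under Assumption 1, the master forecaster satisfies
$$\mathbb E[\mathrm{Reg}]\le5J\tau\le r^{\,C\log(2+\log_r n)}$$
on every outcome sequence.

### 4.3 Lower Bound

**Theorem 4.3 (Regret Lower Bound).** Let $L\ge4$ and $q\ge\exp(4^L)$ be integers, and set $n=q^{20\cdot3^L}$ and $r=q^3$. Consider any randomized forecaster that makes at most $\exp(q^{2^{-L}}/16)$ oracle calls. There are a compact convex class $\mathcal F\subseteq[0,1]^n$ satisfying Assumption 1, an oracle for $\mathcal F$, and $f^*\in\mathcal F$ such that, for $y\sim P_{f^*}$,
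$$\mathbb E[\mathrm{Reg}]\ge\frac{q^L}{32}=\frac{r^{L/3}}{32}.$$

Here $L=\Theta(\log(2+\log_r n))$, so the exponent in Theorem 4.2 is optimal up to a constant factor. Computation between oracle calls is unrestricted.

### 4.4 Interpreting the Bounds

**Case 1: Polynomial Minimax Regret.** Fix a small $\varepsilon>0$ and consider classes with $\mathcal R(\mathcal F)\le n^\varepsilon$. Theorem 4.2 gives regret $n^{O(\varepsilon\log(1/\varepsilon))}$ for large $n$. Take the least $L$ with $3/(20\cdot3^L)\le\varepsilon$. Theorem 4.3 forces regret at least $n^{\varepsilon L/9}/32$ for infinitely many $n$, even with $\exp(n^{c(\varepsilon)})$ calls for some $c(\varepsilon)>0$. The optimal exponent is thus $\Theta(\varepsilon\log(1/\varepsilon))$.

**Case 2: Subpolynomial Minimax Regret.** Minimax regret $n^{o(1)}$ implies oracle-efficient regret $n^{o(1)}$, and the bound is always $r^{O(\log\log n)}$. Taking $q=\lceil\exp(4^L)\rceil$ in Theorem 4.3 gives $L=\Theta(\log\log n)$ and a superpolynomial call budget. The exponent $\log\log n$ is therefore attained.

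**Limitations.** The constants in the two exponents differ. The lower bound does not cover $r=\mathrm{polylog}(n)$, where our upper bound is $\exp(O((\log\log n)^2))$. The running time is a polynomial of high degree, and we do not analyze bit complexity.

## A Related Work

**Minimax Probability Assignment.** Shtarkov's formula [1] has been extended to adversarial contexts [12] and analyzed geometrically for Gaussian outcomes [9]. These works characterize the value of the game. We take that value as the benchmark and study the cost of approaching it with few oracle calls.

**Oracle-Efficient Forecasters.** The closest works are [3] and [4]. The latter allows nonconvex classes and smoothed contexts, which we do not cover. By contrast, our bound is subpolynomial whenever the minimax regret is. For a fixed $v$, our potential $\Phi_t(v)$ is a random playout relaxation in the style of [3, 13], with asymmetric perturbations.

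**Techniques in the Upper Bound.** Integrating over $v$ by log-concave sampling follows the universal portfolio [5, 6]. Paying for restarts with negative regret appears in [14, 15]. Lemma B.3 adapts the proof of the contraction principle [16]. Lemma B.4 uses the product of a matrix with its transpose, taken entrywise, as in the rank bound for fooling sets [17].

**Computational Lower Bounds.** Blum [18] and Hazan and Koren [19] separate online learning from batch learning and from optimization, respectively. In our setting the class is convex, the design is known, and the learner may spend superpolynomial time in the ambient dimension. Revealing hidden parameters in sequence follows Nemirovski [20]. The tail bound that hides each parameter is due to Montgomery-Smith [21].

## B Proofs in Analysis

We use two immediate properties of Shtarkov's formula.

**(P1)** If every $y$ lies in at most $K$ of the events $E_i$, and each $g^i\in\mathcal G$, then $\sum_iP_{g^i}(E_i)\le Ke^{\mathcal R(\mathcal G)}$.

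**(P2)** Passing to a subclass does not increase $\mathcal R$. Neither does passing each outcome through its own fixed binary channel. Indeed, for the product channel $W$,
$$\sum_z\max_g\sum_yP_g(y)W(z\mid y)\le\sum_y\max_gP_g(y).$$
Such channels act affinely on $g$, so they preserve compactness and convexity.

In the following lemmas, $\mathcal G\subseteq[0,1]^n$ is compact and convex, with $\mathcal R(\mathcal G)\le r-1$. They are proved in Appendix D.

**Lemma B.1 (Envelope).** We have $\sum_t\max_{g\in\mathcal G}g_t\le4r^2+6r\max_{g\in\mathcal G}\sum_tg_t$.

**Lemma B.2 (Volume).** Let $S>0$. Suppose $Z:\{0,1\}^n\to\mathbb R^r$ satisfies $\mathbb E_g\|Z-\mathbb E_gZ\|_2^2\le S^2$ for all $g\in\mathcal G$. Then $\{\mathbb E_gZ:g\in\mathcal G\}$ has volume at most $(17S)^r$.

**Lemma B.3 (Playout Width).** In the notation of Section 3.1, every $b\in\mathcal G$ satisfies
$$\mathbb E\max_{g\in\mathcal G}\Big[\sum_{t=1}^n\xi_tg_t-\frac{\|g-b\|_\alpha^2}\theta\Big]\le\frac{12r}\theta.$$

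**Lemma B.4 (Triangular Sequences).** Let $\Lambda_0\ge(5r)^{15}$, and let $J$ be as in (1). There are no $g^1,\dots,g^J\in\mathcal G$ and disjoint $I_1,\dots,I_J\subseteq[n]$ such that, for all $j$,
$$g^j[I_j]\ge\Lambda_0\qquad\text{and}\qquad g^j[I_1\cup\dots\cup I_{j-1}]\le\Lambda_0^{2/3}.$$

### B.1 Proof of Proposition 4.1

**Step 1: One Run.** The function $\Phi_t(v;\cdot)$ is convex, $\mathbb E\xi_t=0$, and $\mathbb E\,\Phi_t(v;\xi_t)=\Phi_{t-1}(v)$. Therefore
$$\Phi_t(v;\gamma)\le\Phi_{t-1}(v)+\gamma\pi_t(v)$$
for every $\gamma$ between the two values of $\xi_t$. Take $\gamma$ to be a supergradient of $G_t$ at $\pi_t(v)$. Then
$$\Phi_t(v)\le G_t(\pi_t(v))-\gamma\pi_t(v)+\Phi_t(v;\gamma)\le\Phi_{t-1}(v)+G_t(\pi_t(v)).$$
Exponentiating and using (3),
$$\int_{Q_E}e^{\Phi_t}\le\bar p_t(y_t)\int_{Q_E}e^{\Phi_{t-1}}.\tag{4}$$

Let $b$ be the $\|\cdot\|_\alpha$-projection of $v$ onto $\mathcal G$. Then $\|g-v\|_\alpha\ge\|g-b\|_\alpha$ on $\mathcal G$. Adding the centered terms $\xi_ig_i$ for $i<s$ can only increase the expected maximum, by Jensen's inequality. So Lemma B.3 gives $\Phi_{s-1}(v)\le12r/\theta$.

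Now let $g\in\mathcal G$ be within distance $\rho$ of $E$. The unit cube centered at its projection lies in $Q_E$, and on it $\|g-v\|_\alpha^2\le\rho^2+d$. Jensen's inequality gives
$$\log\int_{Q_E}e^{\Phi_t}\ge\sum_{i=s}^tG_i(g_i)-\frac{\rho^2+d}\theta.$$
Both $p_i(y_i)$ and $\bar p_i(y_i)$ are at least $\theta/(3n)$, so on $\mathcal E$ their logarithms differ by at most $1/n$. Telescoping (4) yields
$$\sum_{i=s}^t\big(G_i(g_i)-\log p_i(y_i)\big)\le\frac{12r+\rho^2+d}\theta+d\log(8n)+1.\tag{5}$$
Before the round that ends the run, (5) applies to a maximizer over $\mathcal G$. That last round adds at most $\log(3n/\theta)\le r+1/\theta$. If $d<r$, the run therefore contributes at most $3000r^3/\theta$.

**Step 2: Number of Runs.** Suppose $d$ reaches $r$. Then there are $g^0,\dots,g^r\in\mathcal G$, each farther than $\rho$ from the affine span of its predecessors. Let $e^1,\dots,e^r$ be an orthonormal basis for the directions of their affine span, and put $Z_i=\langle e^i,y\rangle_\alpha$.

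By (2), $g_t(0)g_t(1)\le9\alpha_t(0)\alpha_t(1)$ on $\mathcal G$. Each $Z_i$ thus has variance at most $9$. The set of means of $Z$ contains a simplex of volume at least $\rho^r/r!\ge(52\sqrt r)^r$. This contradicts Lemma B.2 with $S=3\sqrt r$.

Hence $d<r$ throughout and there are at most $r$ runs. Their total contribution is at most $\tau$. ∎

### B.2 Proof of Theorem 4.2

We consider the procedures that use the given $r$. Until the last step we work on $\mathcal E$.

**Step 1: A Certificate for a Completed Phase.** Let $\hat g$ maximize $\sum_{t\in I_j}G_t(g_t)$ over $\mathcal G_j$. Regard $G_t$ as a function of $z=p(y_t)$. By first-order optimality, there are supporting lines $T_t$ of $G_t$ at $\hat g_t(y_t)$ such that
$$\sum_{t\in I_j}T_t(g_t(y_t))\le\sum_{t\in I_j}G_t(\hat g_t)\qquad\text{for all }g\in\mathcal G_j.$$

Every supporting line of $G_t$ is a convex combination of a tangent to $\log z$ and the constant $\log(1-a'_t)$. Let $\lambda_t\in[0,1]$ be the weight of the constant. Since $\log z\le z-1$ and $-\log(1-a'_t)\le2a'_t$,
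$$\log z\le T_t(z)+\lambda_t\big(2a'_t-(1-z)\big).$$

Put $m_j=\sum_{t\in I_j}\lambda_t\alpha_t(1-y_t)$. Proposition 4.1 now gives
$$\mathrm{Reg}_{I_j}(g)\le\tau+2\theta m_j-\sum_{t\in I_j}\lambda_tg_t(1-y_t)\qquad\text{for all }g\in\mathcal G_j.\tag{6}$$
The phase has ended, so $m_j>m:=\tau/(2\theta)$. For a survivor $g\in\mathcal G_{j+1}$, the last sum in (6) is at most $\tau+3J\tau+2\theta m_j$.

Multiply all the $\lambda_t$ of this phase by $m/m_j\le1$. The rescaled weights satisfy
$$\sum_{t\in I_j}\lambda_t\alpha_t(1-y_t)=m,\qquad\sum_{t\in I_j}\lambda_tg_t(1-y_t)\le5J\tau\quad\text{for all }g\in\mathcal G_{j+1}.\tag{7}$$

**Step 2: Fewer than $J$ Phases Are Completed.** Suppose $J$ phases are completed, and fix the realized outcomes and weights. Define $\tilde g_t=\lambda_tg_t(1-y_t)$, with $\lambda_t=0$ outside these phases. The map $g\mapsto\tilde g$ is induced by binary channels, so (P2) applies to it.

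By (2) and (7), $\sum_{t\in I_j}\max_{g\in\mathcal G_j}\tilde g_t\ge m-1$. Apply Lemma B.1 to the image of $\mathcal G_j$, with the coordinates outside $I_j$ set to zero. Since $m=1500r^4/\theta^2$, it supplies $g^j\in\mathcal G_j$ with
$$\tilde g^j[I_j]\ge\frac{m-1-4r^2}{6r}\ge\theta^{-2}.$$
This expert survived all earlier phases. Hence (7) gives
$$\tilde g^j[I_1\cup\dots\cup I_{j-1}]\le5J^2\tau=\theta^{-4/3}.$$
This contradicts Lemma B.4 for the image of $\mathcal F$, with $\Lambda_0=\theta^{-2}$.

**Step 3: Restarts Pay for Themselves.** In phase $j$, the regret to any member of $\mathcal G_j$ is at most $2\tau+\log(3n/\theta)\le3\tau$. Fix $f\in\mathcal F$.

- If $\texttt{Eliminate}(s)$ never discards $f$, its regret to $f$ is at most $3J\tau$.
- If it discards $f$, its regret to $f$ up to that time is at most $3(J-1)\tau-3J\tau=-3\tau$.

Consider the switching pattern that restarts immediately after each time $f$ is discarded. If it has $k$ restarts, its prior probability, including the choice of $r$, is at least $n^{-k}/(2en)$. Since $\log n\le3\tau$, the master's regret to $f$ is at most $3J\tau+\log(2en)$.

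**Step 4: Expectation.** Outside $\mathcal E$, the regret is at most $\log(2en)+n\log(3n/\theta)$. Therefore
$$\mathbb E[\mathrm{Reg}]\le3J\tau+\log(2en)+\log(3n/\theta)\le5J\tau.$$
Finally, $J\tau=O(r^{16}J^7)$, $J\le r^{3\ell}$ and $r\ge3$, which gives the second inequality. ∎

## C Proof of Theorem 4.3

The proof has four steps. We construct a random class, bound its minimax regret, show that the oracle hides its parameters, and derive the regret bound.

**Step 1: Constructing the Class.** For $0\le h\le L$, let
$$d_h=2^h-1,\qquad X_h=([q]\times\{0,1\})^{d_h},\qquad N_h=|X_h|.$$
The elements of $X_h$ are called *sites* and are ordered lexicographically. Set
$$U_0=1,\qquad A_h=N_h^4U_{h-1}^3,\qquad U_h=U_{h-1}+d_hA_h,\qquad\kappa=q^{2^{-L}}/8.$$
Since $N_h\le q^{2^{h+1}}$ and $U_h\le N_h^5U_{h-1}^3$, induction gives $U_h\le q^{20(3^h-2^h)}$.

For $h\ge1$, $c\in[0,1]^{d_h\times q}$ and a site $x=(j_i,\beta_i)_{i\le d_h}$, define the *baseline*
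$$\phi_c(x)=A_h\sum_{i=1}^{d_h}|c_{i,j_i}-\beta_i|.$$
It is nonnegative and affine in $c$. Let $C_h=\{c\in[0,1]^{d_h\times q}:\|2c-\mathbf 1\|_2^2\le2\kappa\}$. Then
$$c\in C_h\quad\Longrightarrow\quad\phi_c\ge A_h/4\text{ outside at most }q\text{ sites}.\tag{8}$$
Indeed, at most $8\kappa$ entries of $c$ lie outside $[1/4,3/4]$. A site with $\phi_c<A_h/4$ uses only such entries, and they determine its bits $\beta_i$. There are at most $(8\kappa)^{d_h}\le q$ such sites.

Define the convex sets
$$K_0=[0,1],\qquad K_h=\{\phi_c:c\in C_h\}+[0,U_{h-1}]^{X_h}.$$

Take the complete $q$-ary tree with leaves at level $0$ and root at level $L$. Number its $M\le2q^L$ nodes in depth-first preorder. Each node $w$ receives an independent uniform *key* $s_w$. The key of a leaf is a bit. At level $h\ge1$ the key lies in $\{0,1\}^{d_h\times q}$.

For an internal node, $\phi_{s_w}$ vanishes on exactly $q^{d_h}\ge qN_{h-1}$ sites. Identify the first $qN_{h-1}$ of them, in order, with $q$ consecutive copies of $X_{h-1}$, one for each child $w_1,\dots,w_q$. Let $\iota_w$ place $q$ vectors on these copies and extend by zero.

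At *stage* $i\in\{0,\dots,M\}$, nodes $1,\dots,i$ are *open* and the others are *closed*. For $w$ at level $h$, define
$$D_i(w)=\begin{cases}K_h,&w\text{ closed},\\ \{s_w\},&w\text{ an open leaf},\\ \phi_{s_w}+\iota_w\big(D_i(w_1)\times\dots\times D_i(w_q)\big),&\text{otherwise}.\end{cases}$$
This is a compact convex subset of $[0,U_h]^{X_h}$. Write $D_i$ for the set at the root. It depends only on the first $i$ keys, and $D_M$ is a single point.

Replace each root site $x$ by a block of $m=2U_L$ consecutive rounds. A vector $z$ becomes the expert that predicts $z(x)/m$ throughout this block. Since $mN_L\le n$, we can append rounds in which all experts predict $0$ to reach horizon $n$.

Let $\mathcal F_i$ be the image of $\mathrm{conv}(D_0\cup\dots\cup D_i)$ under this linear map. Put $\mathcal F=\mathcal F_M$, and let $f^*$ be the image of $D_M$.

**Step 2: Bounding the Minimax Regret.** Fix the keys. The *width* of a box $\prod_x[l_x,u_x]$ in the nonnegative orthant is $\sum_x(\sqrt{u_x}-\sqrt{l_x})$. Translation by a nonnegative vector does not increase width. On $N$ sites, enlarging every interval by $2N^{-2}$ on both sides, within the orthant, adds at most $3$.

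Consider a node $w$ at level $h\ge1$, and a convex combination $z=\sum_i\mu_iz^i$ with $z^i\in D_i(w)$. Abbreviate $N=N_h$, $U=U_{h-1}$ and $\delta=1/(N^2U)$. By affinity,
$$z=\phi_{\bar c}+\bar z,\qquad\bar c\in[0,1]^{d_h\times q},\quad\bar z\in[0,U]^{X_h}.$$
We round $\bar c$ to a grid of mesh $1/(N^2d_hA_h)$. This moves the baseline by at most $N^{-2}$, and the grid has at most $U_h^{2d_hq}$ points.

Call $w$ *idle* for the weights $\mu$ in either of the following cases.

(a) *The stages at which $w$ is closed have weight at least $\delta$.* By convexity of $C_h$ and (8), $\phi_{\bar c}\ge\delta A_h/4=N^2U^2/4$ outside a set of $q$ sites. At each of the other sites, $\sqrt{\phi_{\bar c}+U}-\sqrt{\phi_{\bar c}}\le1/N$. Specify the rounded $\bar c$, the $q$ exceptional sites, and an interval of length $N^{-2}$ containing $z$ at each of them. This gives a box of width at most $4$ containing $z$. There are at most $U_h^{4d_hq}$ choices.

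(b) *The stages at which the whole subtree of $w$ is open have weight greater than $1-\delta$.* Then $\bar z$ is within $\delta U=N^{-2}$, in every coordinate, of a vector determined by the keys. The rounded $\bar c$ specifies a box of width at most $3$ containing $z$.

Thus $\Gamma:=U_L^{5d_Lq}$ boxes of width at most $4$ cover all idle cases at a node. We call every leaf idle and cover it by $[0,1]$.

Suppose $w$ is not idle. Condition the weights on $w$ being open, and let $z_1,\dots,z_q$ be the resulting averages at its children. Then $\bar z$ is within $N^{-2}$ of $\iota_w(z_1,\dots,z_q)$ in every coordinate.

For these conditional weights, *at most one child is not idle*. Indeed, whenever a child is open, the subtrees of all its earlier siblings are fully open. So if a child fails (a), all its earlier siblings satisfy (b).

To cover $z$, specify the rounded $\bar c$, one distinguished child, a box for that child by induction, and idle boxes for the other children. Each level multiplies the number of boxes by at most $(q+1)\Gamma^q\le\Gamma^{q+1}$. It adds at most $4(q-1)+3$ to the width. Hence $\mathrm{conv}\bigcup_iD_i$ is covered by $\Gamma^{(q+1)L}$ boxes of width at most $1+4qL$. We may intersect them with $[0,U_L]^{X_L}$.

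Let $P_p$ be the law of $m$ independent $\mathrm{Bernoulli}(p)$ outcomes. By Cauchy–Schwarz, $\sum_y|\partial_pP_p(y)|\le\sqrt{m/(p(1-p))}$. Thus, for $0\le l\le u\le m/2$,
$$\sum_y\max_{l/m\le p\le u/m}P_p(y)\le1+\int_{l/m}^{u/m}\sqrt{2m/p}\,dp\le e^{3(\sqrt u-\sqrt l)}.$$
Multiplying over sites and summing over boxes,
$$\mathcal R(\mathcal F)\le(q+1)L\log\Gamma+3(1+4qL)\le200L6^Lq^2\log q+15qL.$$
Since $L6^L\le\log^2q$ and $q\ge e^{256}$, we get $\mathcal R(\mathcal F)+\log n+2\le240q^2\log^3q\le q^3$. So Assumption 1 holds.

**Step 3: The Oracle Hides Later Keys.** Fix $v$ and the first $j$ keys. We claim that
$$\mathbb P\big(\sigma_{D_{j+1}}(v)>\sigma_{D_j}(v)\big)\le e^{-\kappa}.\tag{9}$$
If node $j+1$ is a leaf, then $D_{j+1}\subseteq D_j$ and there is nothing to prove.

Otherwise, opening this node replaces a Minkowski summand $K_h$ by a subset of $\phi_s+[0,U_{h-1}]^{X_h}$, where $s$ is its key. The position of this summand is fixed by the earlier keys. Since $\phi_c$ is affine in $c$, the event in (9) implies $a^\top(2s-\mathbf 1)>\sigma_B(a)$ for a fixed vector $a$, where
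$$B=\{b:\|b\|_\infty\le1,\ \|b\|_2\le\sqrt{2\kappa}\}.$$
By duality, we can write $a=a'+a''$ with $\sigma_B(a)=\|a'\|_1+\sqrt{2\kappa}\|a''\|_2$. Hoeffding's inequality for $a''^\top(2s-\mathbf 1)$ proves (9).

Next, fix the first $i$ keys and a query $\psi$. We claim that
$$\mathbb P\Big(\min_{\mathcal F}\psi<\min_{\mathcal F_i}\psi\Big)\le Me^{-\kappa}.\tag{10}$$
For each of the finitely many outcomes in this event, choose a minimizer of $\psi$ over $\mathcal F$. The convex hull of these points is compact. It is disjoint from $\mathcal F_i$ because $\psi$ is convex.

A single linear functional therefore strictly separates the two sets. Pulling it back to the sites gives a vector $v$ such that, in every outcome of the event, $\sigma_{D_{j+1}}(v)>\sigma_{D_j}(v)$ for some $j\ge i$. Now (10) follows from (9) and a union bound.

Define the oracle $O_i$ as follows. Given $\psi$, it finds the least $j$ with $\min_{\mathcal F_j}\psi=\min_{\mathcal F_i}\psi$, and returns the minimizer over $\mathcal F_j$ of least Euclidean norm. Then $O_i$ depends only on the first $i$ keys. We give the forecaster $O_M$, which is an oracle for $\mathcal F$. It agrees with $O_i$ outside the event in (10).

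**Step 4: Bounding the Regret.** Through the identifications in Step 1, each node owns a set of root sites. This set is determined by the keys of its ancestors. The first site of a node is nondecreasing in the node's number.

For a root site $x$, let $i(x)$ be the largest number of a node whose first site is at most $x$. The event $\{i(x)\le i\}$ depends only on the first $i$ keys, so $i(x)$ is a stopping time for the sequence of keys. The first $i(x)$ keys determine $f^*$ on all blocks up to and including $x$.

Generate $y\sim P_{f^*}$ from independent uniform variables, one for each round. Define an *ideal run* with the same outcomes and the same internal randomness, in which queries made during block $x$ are answered by $O_{i(x)}$.

Given the internal randomness and the uniform variables, each such query depends only on the first $i(x)$ keys. The later keys are still uniform, so (10) applies. The call budget is $e^{\kappa/2}$. A union bound over blocks and queries shows that the real and ideal runs differ on the blocks with probability at most
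$$N_LMe^{-\kappa/2}\le\frac1{32}.$$
For the last inequality, put $\omega=\sqrt{\log q}\ge2^L\ge16$. Then $\kappa/2\ge e^\omega/16\ge3\omega^3+5\ge\log(32N_LM)$.

Now let
$$V=\sum_{\text{leaves }w}\min\Big\{1,\sum_{t\in\text{block of }w}\big(\sqrt{f_t^*}-\sqrt{p_t}\big)^2\Big\}\in[0,q^L].$$
All ancestral baselines vanish at the site of a leaf $w$, so $f_t^*=s_w/m$ on its block. Opening a leaf does not enlarge $\mathcal F_i$. Hence the oracles used by the ideal run, up to the end of this block, do not depend on $s_w$.

Condition on the earlier keys, the earlier outcomes and the internal randomness. Let $p'_1,\dots,p'_m$ be the ideal predictions when the block contains only zeros. They do not depend on $s_w$, and
$$\sum_{t=1}^mp'_t+\sum_{t=1}^m\big(m^{-1/2}-\sqrt{p'_t}\big)^2\ge\frac12.$$
Each value of $s_w$ has probability $1/2$. Under either value, the block contains only zeros with probability at least $(1-1/m)^m\ge1/4$. Each leaf therefore contributes at least $1/16$ to $\mathbb EV$ in the ideal run.

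In the real run, $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$ gives
$$\mathbb E[\mathrm{Reg}]\ge\mathbb E\sum_t\mathrm{kl}(f_t^*\|p_t)\ge\mathbb EV\ge\frac{q^L}{16}-\frac{q^L}{32}=\frac{q^L}{32}.$$
Some choice of keys attains this average. ∎

## D Proof of Lemmas

### D.1 Proof of Lemma B.1

Let $u_t=\max_gg_t$, $U=\sum_tu_t$ and $\mu=\max_g\sum_tg_t$. We may assume $U\ge r$.

For each set $S$ of $r$ rounds, let $g^S\in\mathcal G$ be the average of maximizers of the coordinates in $S$. Then $g_t^S\ge u_t/r$ for $t\in S$. Let $E_S$ be the event that $y_t=1$ on $S$ and $\sum_ty_t\le r+2\mu$. By independence and Markov's inequality,
$$P_{g^S}(E_S)\ge\frac12\prod_{t\in S}\frac{u_t}r.$$

Each $y$ lies in at most $(r+2\mu)^r/r!$ of these events. Since $u_t\le1$, choosing the elements of $S$ one at a time shows that $r!\sum_S\prod_{t\in S}u_t\ge(U-r)^r$. By (P1),
$$\Big(\frac{U-r}r\Big)^r\le2e^{r-1}(r+2\mu)^r.$$
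Thus $U\le r+er(r+2\mu)\le4r^2+6r\mu$. ∎

### D.2 Proof of Lemma B.2

Take a maximal set of means at pairwise distance at least $3S$. The balls of radius $\sqrt2S$ around them are disjoint. By Markov's inequality, $Z$ falls in each ball with probability at least $1/2$ under the corresponding expert. By (P1), there are at most $2e^{r-1}\le e^r$ of these means.

By maximality, cubes of side $6S$ around them cover all the means. The volume is therefore at most $(6eS)^r\le(17S)^r$. ∎

### D.3 Proof of Lemma B.3

Put $\nu_t=\alpha_t+(g_t-b_t)/6$. By (2), the numbers $\alpha_t(c)-b_t(c)/6$ are nonnegative, and they sum to $5/6$. So $g\mapsto\nu$ is induced by channels that keep the outcome with probability $1/6$ and otherwise redraw it.

Also $|\nu_t(c)-\alpha_t(c)|\le\alpha_t(c)/2$. Bounding relative entropy by the $\chi^2$ divergence gives
$$\sum_t\mathrm{kl}(\alpha_t\|\nu_t)\le\frac{\|g-b\|_\alpha^2}{12}.$$
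By (P2) and Jensen's inequality,
$$r\ge\mathbb E\max_g\log\frac{P_\nu(Y)}{P_\alpha(Y)}\ge\mathbb E\max_g\Big[\sum_t(Y_t-\alpha_t)\varphi_t(g_t)-\frac{\|g-b\|_\alpha^2}{12}\Big],\tag{11}$$
where $\varphi_t(g_t)=\log(\nu_t(1)/\nu_t(0))$. We have dropped a centered term that does not depend on $g$.

Since $\nu_t(0)\nu_t(1)\le\frac32\alpha_t(0)\alpha_t(1)$, on the range of $g_t$ the slope of $\varphi_t$ is at least that of
$$\chi_t(g_t)=\frac{g_t}{12\,\alpha_t(0)\alpha_t(1)}.$$
We replace $\varphi_t$ by $\chi_t$ in (11), one coordinate at a time, and show that the expectation does not increase.

Condition on the other $Y_i$, and collect the remaining terms in $H(g)$. Let $g$ and $g'$ maximize $H+(Y_t-\alpha_t)\chi_t$ for $Y_t=1$ and $Y_t=0$, respectively. Adding their optimality inequalities gives $g_t\ge g'_t$. The conditional expectation of the maximum is
$$\alpha_t(1)H(g)+\alpha_t(0)H(g')+\alpha_t(0)\alpha_t(1)\big(\chi_t(g_t)-\chi_t(g'_t)\big).$$
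This is at most the same expression with $\varphi_t$, which in turn is at most the conditional expected maximum with $\varphi_t$.

Finally, $(Y_t-\alpha_t)\chi_t(g_t)=\theta\xi_tg_t/12$. Multiplying by $12/\theta$ proves the lemma. ∎

### D.4 Proof of Lemma B.4

Suppose such a sequence exists, and let $k=r^2+1$, so that $J=k^\ell$. For a block $V$ of consecutive indices, define
$$I_V=\bigcup_{j\in V}I_j,\qquad\Lambda(V)=\max_{j\in V}g^j[I_V]\in[\Lambda_0,n].$$

Start from $V=[J]$. Split $V$ into $k$ equal consecutive blocks $V_1,\dots,V_k$. If one of them has $\Lambda(V_a)<\Lambda(V)^{0.9}$, pass to it and repeat. This cannot happen $\ell$ times, because $n^{0.9^\ell}\le r<\Lambda_0$. We thus reach a block $V$ with $\Lambda(V_a)\ge\Lambda^{0.9}$ for all $a$, where $\Lambda=\Lambda(V)$.

Let $h^b$ be a member of the sequence attaining $\Lambda(V_b)$, and set $M_{ab}=h^b[I_{V_a}]$. The $k\times k$ matrix $M$ is nonnegative, with
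$$\sum_aM_{ab}\le\Lambda,\qquad M_{aa}\ge\Lambda^{0.9},\qquad M_{ab}\le\Lambda^{2/3}\quad\text{for }a<b.$$

We claim that $M$ has at least $r+1$ singular values greater than $\Lambda^{2/3}$. Otherwise, some $M'$ of rank at most $r$ is entrywise within $\Lambda^{2/3}$ of $M$. The matrix with entries $M'_{ab}M'_{ba}$ then has rank at most $r^2<k$.

Its diagonal entries are at least $\Lambda^{1.8}/4$. Its other entries have absolute value at most $4\Lambda^{5/3}$. Since $\Lambda^{2/15}\ge25r^2$, it is strictly diagonally dominant and hence invertible. This contradiction proves the claim.

It follows that there is an $r$-dimensional subspace $W$ of sum-zero vectors on which $\|Mw\|_2\ge\Lambda^{2/3}\|w\|_2$. Under the mixture $\sum_bw_bh^b$, with $w$ in the probability simplex, the vector of counts $(y[I_{V_a}])_{a\le k}$ has mean $Mw$ and total variance at most $\Lambda$. Let $Z$ be its orthogonal projection onto the $r$-dimensional space $MW$.

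Around its center, the simplex contains the ball of radius $1/k$ in the directions of $W$. So the means of $Z$ contain an $r$-dimensional ball of radius $\Lambda^{2/3}/k$, and hence a cube of side $\Lambda^{2/3}/r^{5/2}$.

Lemma B.2, applied to $\mathrm{conv}(h^1,\dots,h^k)$, gives $\Lambda^{2/3}/r^{5/2}\le17\sqrt\Lambda$. Thus $\Lambda\le17^6r^{15}<(5r)^{15}\le\Lambda_0$, a contradiction. ∎
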